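# Limited memory MM-GKS need not converge when cross validation selects the regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited memory majorization-minimization generalized Krylov subspace method (LM-MM-GKS) solves smoothed $\ell_1$-regularized inverse problems in a search space that is alternately enlarged and compressed. It is known to converge for a fixed regularization parameter. In practice, the parameter is reselected at every step by generalized cross validation (GCV) on the projected problem, and convergence in that setting was left open.

We show that the convergence theorem does not extend to GCV. For all memory limits that allow at least two steps per cycle, we construct sparse recovery problems with Gaussian white noise on which, with high probability, the iterates from the standard start oscillate forever, however the space is compressed. The example also embeds, non-generically, in total variation regularization. The same construction defeats every rule, continuous and positive near a family of model problems, that reacts to the addition of a direction carrying no data.

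For the two common forms of GCV that use the full residual, we treat every overdetermined injective forward operator and every nonzero regularization operator, provided the cycle length exceeds the nullity of the latter by at least two. There is then an open set of true solutions near which, for small generic noise, the full space iteration converges and no limited memory run does. Finally, for one of these forms, denoising an image with mean gradient bounded below requires a search space of dimension proportional to the number of pixels.

## 1. Introduction

This paper studies how far the convergence theory of limited memory MM-GKS extends to the form in which the method is actually run. Let

$$d=Ax_{\rm true}+e,\qquad A\in\mathbb R^{m\times n},$$

where $e$ is noise. An estimate of $x_{\rm true}$ is obtained by minimizing

$$\mathcal J_\lambda(x)=\tfrac12\|Ax-d\|^2+\lambda\sum_i\phi\big((\Psi x)_i\big),\qquad \phi(t)=\sqrt{t^2+\epsilon^2}.\tag{1.1}$$

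Here $\epsilon>0$ is a smoothing parameter, and $\Psi$ is typically a discrete gradient or the identity. Unmarked norms are Euclidean or spectral.

MM-GKS [7, 10] minimizes successive quadratic majorants of (1.1) over a growing subspace. To bound the storage, Buccini and Reichel [3] restart the subspace. Pasha, de Sturler, and Kilmer [14] instead compress it from dimension $k_{\max}$ to dimension $k_{\min}$, keeping the current iterate and its gradient. They prove that the resulting method, LM-MM-GKS, converges for fixed $\lambda$, whatever else the compression keeps. The descent argument has also been carried over to uncertain forward operators [13].

However, a main attraction of these methods is that $\lambda$ need not be known in advance. The LM-MM-GKS experiments in [14] select it at every step by applying GCV [6] to the small projected problem. A convergence theory for dynamically selected parameters is listed there as future work.

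Projected GCV has been studied mostly for the quality of the parameter that it returns. Chung, Nagy, and O'Leary [4] observed that the version in [8] oversmooths, and they introduced a weight to correct this. Renaut, Vatankhah, and Ardestani [15] traced the effect to the count of degrees of freedom. Related observations about the dependence of the subspace on the data appear in [9, 11]. The idea that projection distorts this count is therefore not ours. To our knowledge, however, it has not been shown to prevent convergence, or to do so for every choice of retained subspace.

Our results are the following.

1. **Permanent oscillation under white noise** (Theorem 4.2). Let $k_{\max}\ge k_{\min}+2$, and let $\eta\le1/2$ be any positive noise level. We give problems with $\Psi=I$ on which GCV for the square reduced problem, from the standard start and with high probability, reconstructs a unit spike with height close to
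$$1-\frac{\eta^2}{j-1}$$
at every step, where $j$ is the current dimension of the search space. This holds for every compression rule. Corollary 4.3 transfers the example to an invariant subspace of the periodic two-dimensional gradient.

2. **A necessary condition on parameter rules** (Theorem 5.1). A rule that is continuous and positive near certain model problems can always give convergence only if it ignores directions that carry no data in those problems. This excludes weighted GCV with a fixed weight and the unbiased predictive risk estimator (UPRE).

3. **A separation for general operators** (Theorem 6.2). Let $A$ be injective with $m>n$, let $\Psi\ne0$, and let $k_{\max}-k_{\min}\ge\dim\mathcal N(\Psi)+2$. For two standard forms of GCV that use the full residual, there is an open set of true solutions near which, for small noise outside the range of $A$, the full space iteration converges and no limited memory run does.

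4. **A linear memory bound** (Theorem 6.3). Consider total variation denoising with the form of GCV that counts all $m$ data. For any schedule of dimensions, convergence to an image other than the data, with mean gradient bounded below, requires $\Omega(n)$ basis vectors.

The main difficulty in the first two results is that the compression rule is arbitrary, and a single compression can greatly amplify small errors. We overcome this with a cancellation between the iterate and its updated gradient, the two vectors on which the proof in [14] relies.

Section 2 describes the method and the parameter rules. In Section 3, we reduce the iteration on a class of problems to a scalar recurrence. We apply this reduction to GCV in Section 4 and to other rules in Section 5. Section 6 treats general operators, and Section 7 gives conclusions and open questions.

## 2. Background

Throughout, $A$ has full column rank, so $\mathcal J_\lambda$ is strongly convex. Arithmetic is exact and the stopping tests are switched off.

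### 2.1. The majorization-minimization step

Define

$$L(x)=\Psi^T\operatorname{diag}\big(1/\phi((\Psi x)_i)\big)\Psi,$$

so that $\nabla\mathcal J_\lambda(x)=A^T(Ax-d)+\lambda L(x)x$. Given a search space $\mathcal V_k$ and a parameter $\lambda_k$, step $k$ computes

$$x^{(k+1)}=\arg\min_{x\in\mathcal V_k}\ \|Ax-d\|^2+\lambda_k\,x^TL(x^{(k)})x,\qquad r^{(k+1)}=\nabla\mathcal J_{\lambda_k}(x^{(k+1)}).\tag{2.1}$$

If $\lambda_k=\infty$, then $x^{(k+1)}$ is defined as a limit. In that case $\Psi x^{(k+1)}=0$, and $r^{(k+1)}$ may be any vector.

### 2.2. Expansion and compression

Let $2\le k_{\min}<k_{\max}\le n$, and put

$$s=k_{\max}-k_{\min},\qquad \bar k=k_{\max}-1.$$

In the algorithm of [14], the largest space on which (2.1) is solved has dimension $\bar k$.

**Definition 2.1.** A *run* is an infinite sequence of steps (2.1) with the following properties, where $j_k=\dim\mathcal V_k$.

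- (R1) For $k\ge1$, both $x^{(k)}$ and $r^{(k)}$ lie in $\mathcal V_k$.
- (R2) The steps $k\ge1$ are divided into consecutive *cycles*. The spaces of a cycle are nested and have dimensions $j,j+1,\dots,\bar k$, where $2\le j\le k_{\min}$. The initial dimension $j$ may vary between cycles.

The run has the *standard start* if $x^{(0)}=0$ and $\mathcal V_0$ is a space of dimension $\ell\ge2$ containing the Krylov space $\mathcal K_\ell(A^TA,A^Td)$.

The definition says nothing about which other directions survive a compression. It therefore covers the compression strategies of [14] and any other strategy, even one that knows the solution. If a new gradient already lies in the search space, the published algorithm is undefined. Definition 2.1 then allows any new basis vector to be appended.

**Lemma 2.2.** *Suppose that the steps (2.1) satisfy (R1) and that $x^{(k)}\to x^*$ with $\Psi x^*\ne0$. Then*

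$$\lambda_k\to\lambda^*=\frac{\langle d-Ax^*,Ax^*\rangle}{x^{*T}L(x^*)x^*},\qquad r^{(k)}\to\nabla\mathcal J_{\lambda^*}(x^*)=0.$$

*Proof.* For large $k$ we have $\Psi x^{(k+1)}\neq0$, so $\lambda_k$ is finite. The vector $A^T(Ax^{(k+1)}-d)+\lambda_kL(x^{(k)})x^{(k+1)}$ is orthogonal to $\mathcal V_k$. Its inner product with $x^{(k+1)}$ gives the first limit. Its inner product with $r^{(k)}$ then gives $\|\nabla\mathcal J_{\lambda^*}(x^*)\|^2=0$. ∎

### 2.3. Choice of the regularization parameter

Let the columns of $V$ be a basis of a search space of dimension $j$, and let $AV=Q_AR_A$ be a thin QR factorization. The *projected problem* at the iterate $x$ is the triple

$$B=R_A^{-T}V^TL(x)VR_A^{-1},\qquad c=Q_A^Td,\qquad \rho=\big(\|d\|^2-\|c\|^2\big)^{1/2}.$$

A change of basis replaces $(B,c)$ by $(O^TBO,O^Tc)$ with $O$ orthogonal. Let $\theta_i$ be the eigenvalues of $B$, and let $c_i$ be the coordinates of $c$ in an orthonormal eigenbasis. For a trial parameter $\mu$, put

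$$f_i=\frac1{1+\mu\theta_i},\qquad g_i=1-f_i.$$

The corresponding solution $x_\mu$ of (2.1) satisfies $Ax_\mu=Q_A(I+\mu B)^{-1}c$. Hence

$$\|d-Ax_\mu\|^2=\rho^2+\sum g_i^2c_i^2,\qquad \langle d-Ax_\mu,Ax_\mu\rangle=\sum f_ig_ic_i^2.\tag{2.2}$$

Several GCV functions are in use, and [14] does not single one out. We consider

$$G_{\rm red}(\mu)=\frac{\sum g_i^2c_i^2}{\big(\sum g_i\big)^2},\qquad G_\nu(\mu)=\frac{\rho^2+\sum g_i^2c_i^2}{\big(\nu_j+\sum g_i\big)^2}.\tag{2.3}$$

The first is the GCV function of the square reduced problem, with matrix $R_A$ and data $Q_A^Td$. It is the literal reading of the algorithm in [14]; compare [2]. The second uses the full residual and includes three standard cases:

- $\nu_j=1$, as in hybrid LSQR [8];
- $\nu_j=(j+1)/\varpi-j$, which is weighted GCV with weight $\varpi\in(0,1]$ [4];
- $\nu_j=m-j$, which counts all the data [12, 15].

A *rule* is a map $\Lambda$ from projected problems to $[0,\infty]$ that is invariant under changes of basis. We call it *regular* at a triple if it is finite and continuous there.

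A GCV rule returns the smallest global minimizer on $[0,\infty]$. When $B$ is positive definite, the functions (2.3) extend to $[0,\infty]$, jointly continuously in $\mu$ and the triple. A GCV rule is therefore regular at every such triple whose minimizer is unique and finite.

## 3. Reduction to a scalar recurrence

### 3.1. Two-level problems

In this section $\Psi=I$ and $s\ge2$. Fix $\epsilon,k_{\min},k_{\max},\ell$, a rule $\Lambda$, and numbers $a_1,a_2,b_1,b_2>0$ and $b_0\ge0$ with $a_1\ne a_2$. Constants may depend on these choices, but not on $m$ or $n$.

Let $v\in\mathbb R^n$ be the first coordinate vector, and let $w\perp v$ be a unit vector. Put

$$A_0=\begin{bmatrix}\operatorname{diag}(a_1,a_2,\dots,a_2)\\0\end{bmatrix},\qquad d_0=\begin{bmatrix}b_1v+b_2w\\ d_\perp\end{bmatrix},\qquad\|d_\perp\|=b_0.$$

The lower blocks may be absent if $b_0=0$. We call $(A,d)$ a *$\delta$-problem* if, for some such $w$ and $d_\perp$,

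$$\|A-A_0\|\le\delta,\qquad\|d-d_0\|\le\delta,\qquad\|w\|_\infty\le\delta.$$

We will compare its projected problems with the *model problems*

$$\mathcal M_j(u)=\Big(\operatorname{diag}\Big(\frac1{a_1^2\phi(u)},\ \frac{1}{a_2^2\epsilon}I_{j-1}\Big),\ \ (b_1,b_2,0,\dots,0)^T,\ \ b_0\Big).$$

Let $L_0(u)=\operatorname{diag}(1/\phi(u),1/\epsilon,\dots,1/\epsilon)$, and define

$$\alpha(\lambda)=a_2^2+\frac\lambda\epsilon,\qquad F(u,\lambda)=\frac{a_1b_1}{a_1^2+\lambda/\phi(u)},$$

$$h(u,\lambda)=a_1^2u-a_1b_1+\frac{\lambda u}{\phi(u)},\qquad\gamma(u,\lambda)=\alpha(\lambda)u-h(u,\lambda).$$

If $u^+=F(u,\lambda)$, then

$$h(u^+,\lambda)=\lambda u^+\Big(\frac1{\phi(u^+)}-\frac1{\phi(u)}\Big).\tag{3.1}$$

The *state* of an iterate $x=x^{(k)}$ is $(u,\lambda)=(x^{(k)}_1,\lambda_{k-1})$. Its *defect* is

$$\xi=\Big\|x-uv-\frac{a_2b_2}{\alpha(\lambda)}w\Big\|.$$

For a subspace $\mathcal V$, we write $\omega(\mathcal V)=\operatorname{dist}(v,\mathcal V)+\operatorname{dist}(w,\mathcal V)$.

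### 3.2. One step

**Lemma 3.1.** *Let $x$ be an iterate for a $\delta$-problem, with state $(u,\lambda)$ in a fixed bounded set and with $\delta,\xi\le1$. Let $r=\nabla\mathcal J_\lambda(x)$. Then*

$$\|L(x)-L_0(u)\|=O(\delta+\xi^2),\tag{3.2}$$

$$r=h(u,\lambda)\,v+O(\delta+\xi),\tag{3.3}$$

$$\alpha(\lambda)x-r=\gamma(u,\lambda)\,v+a_2b_2\,w+O(\delta+\xi^2).\tag{3.4}$$

*Proof.* Put $y=x-uv$. Then $\|y\|_\infty\le b_2\delta/a_2+\xi$. Since $0\le1/\epsilon-1/\phi(t)\le t^2/(2\epsilon^3)$, we obtain (3.2).

The vector $x$ is bounded. Replacing $A,d,L(x)$ by $A_0,d_0,L_0(u)$ in the gradient therefore gives

$$r=h(u,\lambda)v+\alpha(\lambda)y-a_2b_2w+O(\delta+\xi^2).$$

As $\|\alpha(\lambda)y-a_2b_2w\|=\alpha(\lambda)\xi$, this proves (3.3). In $\alpha(\lambda)x-r$ the term $\alpha(\lambda)y$ cancels, which proves (3.4). ∎

The defect enters (3.4) only quadratically. This is what will keep errors from accumulating over the cycles.

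**Lemma 3.2.** *For a $\delta$-problem, consider a step from a vector $x$ with bounded first coordinate $u$, in a space $\mathcal V$ of dimension $2\le j\le\max(k_{\max},\ell)$. Put*

$$\zeta=\delta+\omega(\mathcal V)+\|L(x)-L_0(u)\|.$$

*As $\zeta\to0$, the projected problem in a suitable basis differs from $\mathcal M_j(u)$ by $o(1)$. If the step uses a bounded parameter $\lambda$, then the new iterate has first coordinate $F(u,\lambda)+O(\zeta)$ and defect $O(\zeta)$.*

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal V$. Complete $Pv,Pw$ to a basis $V$ of $\mathcal V$ by orthonormal vectors $y_3,\dots,y_j$ that are orthogonal to both. These vectors are also orthogonal to $v$ and $w$. Thus $V=V_0+O(\zeta)$, where $V_0=[v,w,y_3,\dots,y_j]$ has orthonormal columns. Up to errors $O(\zeta)$, we have

$$V^TA^TAV=\operatorname{diag}(a_1^2,a_2^2I),\qquad V^TL(x)V=\operatorname{diag}(1/\phi(u),I/\epsilon),$$

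$$V^TA^Td=(a_1b_1,a_2b_2,0,\dots,0)^T,\qquad\|d\|^2=b_0^2+b_1^2+b_2^2.$$

Taking $R_A$ to be the Cholesky factor of $V^TA^TAV$ gives the first claim.

The eigenvalues of $H=A^TA+\lambda L(x)$ lie between two positive constants, and

$$H^{-1}A^Td=F(u,\lambda)\,v+\frac{a_2b_2}{\alpha(\lambda)}\,w+O(\zeta).$$

This vector is within $O(\zeta)$ of $\mathcal V$. The new iterate is its $H$-orthogonal projection onto $\mathcal V$, so the two differ by $O(\zeta)$. ∎

### 3.3. All cycles

Given a state $z_0=(u_0,\mu_0)$ and an initial dimension $2\le j\le k_{\min}$, put $S=k_{\max}-j\ge2$. The *model cycle* is the sequence $z_i=(u_i,\mu_i)$ given by

$$\mu_{i+1}=\Lambda\big(\mathcal M_{j+i}(u_i)\big),\qquad u_{i+1}=F(u_i,\mu_{i+1}),\qquad0\le i<S.$$

**Definition 3.3.** An open set $\Omega\subset\mathbb R\times(0,\infty)$ is *trapping* if the model cycles with $z_0\in\Omega$ satisfy the following conditions.

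- (T1) The rule is regular at each model problem of the cycle.
- (T2) $h(z_0)\ne0$.
- (T3) $\gamma(z_i)\ne\gamma(z_0)$ for some $0<i<S$.
- (T4) The final states $z_S$ all lie in one compact subset of $\Omega$.

**Proposition 3.4.** *Let $\Omega$ be trapping. Suppose that $\Lambda$ is regular at $\mathcal M_\ell(0)$, with value $\mu$, and that $(F(0,\mu),\mu)\in\Omega$. For each $t>0$ there is a $\delta>0$ such that every run with the standard start, on every $\delta$-problem, has the following properties.*

1. *Each cycle begins at a state in $\Omega$, and its states are within $t$ of those of the model cycle with the same initial state and dimension.*
2. *The norms of the gradients $r^{(k)}$ at the beginnings of the cycles are bounded away from zero.*
3. *The iterates do not converge.*

*Proof.* Choose a compact set $K\subset\Omega$ whose interior contains $(F(0,\mu),\mu)$ and the compact set in (T4). Call an iterate *admissible* if its state is in $K$ and its defect is at most $\sqrt\delta$.

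The space $\mathcal V_0$ contains

$$A^Td=a_1b_1v+a_2b_2w+O(\delta),\qquad A^TAA^Td=a_1^3b_1v+a_2^3b_2w+O(\delta).$$

Since $a_1\ne a_2$, we have $\omega(\mathcal V_0)=O(\delta)$. Also $L(0)=L_0(0)$. By Lemma 3.2 and regularity, $x^{(1)}$ is admissible for small $\delta$.

We claim that, for small $\delta$, any cycle that begins with an admissible iterate stays within $t$ of its model cycle and ends with an admissible iterate. Suppose not, and take a sequence of violating cycles with $\delta\to0$. After passing to a subsequence, their initial dimensions agree and their initial states converge to some $z_0\in K$. Let $z_0,\dots,z_S$ be the corresponding model cycle. By (T1), it is the limit of the model cycles of those initial states. The estimates below are along this sequence.

By (T2) and (3.3), the first space of the cycle contains a vector $v+O(\sqrt\delta)$. It contains the initial iterate, and hence also a vector $w+O(\sqrt\delta)$. The spaces are nested, so $\omega=O(\sqrt\delta)$ throughout the cycle.

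Assume that iterate $i$ of the cycle has defect $O(\sqrt\delta)$ and a state tending to $z_i$. By (3.2), Lemma 3.2 applies with $\zeta=O(\sqrt\delta)$. By (T1), the selected parameter tends to $\mu_{i+1}$. Thus iterate $i+1$ has defect $O(\sqrt\delta)$ and a state tending to $z_{i+1}$. By induction, this holds for all $i\le S$.

We now improve the estimate of the last defect. The last space contains the iterates $0,\dots,S-1$ of the cycle and their gradients. By (3.4), it contains vectors

$$\hat\gamma_i\,v+a_2b_2\,w+O(\delta),\qquad\hat\gamma_i\to\gamma(z_i),\qquad0\le i<S.$$

By (T3), two of the limits differ. The last space therefore has $\omega=O(\delta)$. Together with (3.2), this gives $\zeta=O(\delta)$ in the last step, so the final defect is $O(\delta)$. This is eventually smaller than $\sqrt\delta$. The final state tends to $z_S$, an interior point of $K$. Hence the chosen cycles eventually satisfy the claim, a contradiction.

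By induction over the cycles, each begins with an admissible iterate, and property 1 holds. Property 2 follows from (3.3), because $\min_K|h|>0$. Finally, for small $\delta$, the inner products of admissible iterates with $w$ are bounded away from zero. A limit of the iterates would thus be nonzero, and Lemma 2.2 would contradict property 2. ∎

## 4. Nonconvergence with GCV

### 4.1. A spike in white noise

We now let the rule minimize $G_{\rm red}$, and we take $m=n$, $a_1=b_1=1$, $a_2=a$, $b_2=\eta$, and $b_0=0$. Put

$$\beta=a^2\epsilon,\qquad\tau_j=\frac{\eta^2}{j-1}.$$

**Lemma 4.1.** *If $\beta/\phi(u)<\tau_j<1$, then the rule is regular at $\mathcal M_j(u)$. Its value $\mu$ and the resulting coordinate $F_j(u):=F(u,\mu)$ are*

$$\mu=\frac{\tau_j\phi(u)-\beta}{1-\tau_j}>0,\qquad F_j(u)=\frac{1-\tau_j}{1-\beta/\phi(u)}<1.\tag{4.1}$$

*Proof.* The ratio $p=g_1/g_2=(\mu+\beta)/(\mu+\phi(u))$ increases strictly from $\beta/\phi(u)$ to $1$ as $\mu$ runs through $[0,\infty]$. In terms of $p$,

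$$G_{\rm red}=\frac{p^2+\eta^2}{(p+j-1)^2}.$$

The derivative in $p$ has the sign of $(j-1)p-\eta^2$. So $p=\tau_j$ gives the unique minimizer, and solving for $\mu$ gives (4.1). ∎

In effect, GCV estimates the noise variance by dividing the noise energy in the search space by $j-1$. Here the space already holds essentially all of that energy, so each expansion lowers the estimate and each compression raises it again.

**Theorem 4.2.** *Let $2\le k_{\min}\le k_{\max}-2$, $\ell\ge k_{\min}$, $\epsilon>0$, and $0<\eta\le1/2$. Choose $a>0$ so that*

$$a^2<\frac{\eta^2}{\ell-1},\qquad a^2\epsilon\le\frac{\eta^2}{4k_{\max}^2}.\tag{4.2}$$

*There are $\delta_0,c_0>0$ such that the following holds for all large $n$. Let*

$$\Psi=I,\qquad\|A-\operatorname{diag}(1,a,\dots,a)\|\le\delta_0,\qquad x_{\rm true}=(1,0,\dots,0)^T,$$

*and let $d=Ax_{\rm true}+e$ with $e\sim N(0,\eta^2I/n)$. With probability at least $1-\exp(-c_0n)$, every run with the standard start that minimizes $G_{\rm red}$ at each step satisfies*

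$$\Big|x^{(k+1)}_1-\Big(1-\frac{\eta^2}{j_k-1}\Big)\Big|\le2a^2\epsilon\qquad(k\ge1),\tag{4.3}$$

$$\|x^{(k+1)}-x^{(k)}\|\ge\frac{\eta^2}{2k_{\max}^2}\qquad(k\ge2).\tag{4.4}$$

*Moreover, the gradients $r^{(k)}$ do not tend to zero.*

*Proof.* Let $u,u'\in[3/4,1]$ and $2\le j\le\bar k$. By (4.2), we have $a<1$ and $16\beta\le\tau_j\le1/4$. Lemma 4.1 therefore applies, and

$$0<F_j(u)-(1-\tau_j)=\frac{(1-\tau_j)\beta}{\phi(u)-\beta}<\tfrac32\beta.\tag{4.5}$$

In particular, $F_j$ maps $[3/4,1]$ into $(3/4,1)$. Since $\tau_j-\tau_{j+1}\ge\eta^2/k_{\max}^2\ge4\beta$, we also get

$$F_{j'}(u')-F_j(u)>\frac{5\eta^2}{8k_{\max}^2}\qquad(j<j'\le\bar k).\tag{4.6}$$

We show that the open set

$$\Omega=\big\{(u,\lambda):\ \tfrac34<u<1,\ \ \lambda>0,\ \ h(u,\lambda)<0,\ \ F_{k_{\min}}(u)<u\big\}$$

is trapping. Condition (T1) follows from Lemma 4.1, and (T2) holds by definition.

For (T3), write

$$\gamma(u,\lambda)=1-(1-a^2)u+\lambda u\,\psi(u),\qquad\psi(u)=\frac1\epsilon-\frac1{\phi(u)}=\frac{u^2}{\epsilon\,\phi(u)(\phi(u)+\epsilon)}.$$

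The function $(1-u)\psi(u)$ decreases on $[3/4,1]$, because $u^2(1-u)$ decreases there and $\phi$ increases. For $z_0\in\Omega$, we have $3/4<u_1\le F_{k_{\min}}(u_0)<u_0$. The relations $h(z_0)<0$ and $u_1=F(u_0,\mu_1)$ read

$$\mu_0u_0<\phi(u_0)(1-u_0),\qquad\mu_1u_1=\phi(u_0)(1-u_1).$$

Consequently,

$$\begin{aligned}\gamma(z_0)&<1-(1-a^2)u_0+\phi(u_0)(1-u_0)\psi(u_0)\\&<1-(1-a^2)u_1+\phi(u_0)(1-u_1)\psi(u_1)=\gamma(z_1).\end{aligned}$$

For (T4), note that $z_S$ depends only on $u_0$ and the initial dimension, and is continuous for $u_0\in[3/4,1]$. These final states thus form a compact set. By (4.6), $u_S>u_{S-1}$ and $F_{k_{\min}}(u_S)<u_S$. The first inequality and (3.1) give $h(z_S)<0$. Hence $z_S\in\Omega$.

For the start, $\beta/\phi(0)=a^2<\tau_\ell\le1/4$. Lemma 4.1 gives regularity, a positive parameter, and the coordinate

$$u=\frac{1-\tau_\ell}{1-a^2}\in(3/4,1).$$

This state has $h<0$ by (3.1). It also has $F_{k_{\min}}(u)<u$, because $\tau_{k_{\min}}\ge\tau_\ell$ and $\beta/\phi(u)<a^2$. So it lies in $\Omega$.

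Let $\delta$ be given by Proposition 3.4 with $t=\beta/4$. On any $\delta$-problem, (4.5) gives (4.3). For $k\ge2$, the steps $k-1$ and $k$ have different dimensions, so (4.6) gives (4.4). The statement about the gradients is part of the proposition.

Finally, put $\delta_0=\delta/2$, $e'=e-e_1v$, and $w=e'/\|e'\|$. Then

$$\|d-d_0\|\le\delta/2+|e_1|+\big|\|e'\|-\eta\big|,\qquad\|w\|_\infty\le\|e\|_\infty/\|e'\|.$$

For any fixed $t'>0$, the Gaussian and chi-square tail bounds show that the events $\|e\|_\infty>t'$ and $|\|e'\|-\eta|>t'$ have probability exponentially small in $n$. Thus $(A,d)$ is a $\delta$-problem with the stated probability. ∎

**Example.** The values $k_{\min}=5$, $k_{\max}=25$, $\ell=15$, and $\epsilon=10^{-3}$ all occur in the experiments of [14]. They satisfy (4.2) with $\eta=1/2$ and $a=1/10$. Formula (4.1) gives the following rounded values for every cycle after the first.

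| Dimension $j$ | 5 | 10 | 15 | 24 |
|---|---|---|---|---|
| Selected parameter | 0.066 | 0.028 | 0.018 | 0.011 |
| Height of the spike | 0.938 | 0.972 | 0.982 | 0.989 |

The parameter thus jumps by a factor of about six at each compression.

**Remark 1.** Stopping early or averaging the iterates does not remove the error. By (4.3), every convex combination of the iterates $x^{(k)}$, $k\ge2$, has error at least $\eta^2/(k_{\max}-2)-2a^2\epsilon$.

For comparison, take $A=A_0$ and a fixed $\lambda>0$. The optimality conditions for (1.1) give $|x_1-d_1|\le\lambda$, and $|\phi'(x_i)|\le a|e_i|/\lambda$ for $i\ge2$. As $n\to\infty$, the squared error of the minimizer is therefore at most $\lambda^2+(a\epsilon\eta/\lambda)^2+o(1)$ in probability. The choice $\lambda=\sqrt{a\epsilon\eta}$ gives the asymptotic error bound $\sqrt{2a\epsilon\eta}$, which tends to zero with $a$.

### 4.2. Total variation

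**Corollary 4.3.** *Let $k_{\min},k_{\max},\ell,\epsilon$ be as in Theorem 4.2. For large even $N$, let $\Psi$ consist of the horizontal and vertical periodic differences on an $N\times N$ image. There are an invertible forward operator, data, and a subspace $\mathcal E$ with the following properties. The operations of LM-MM-GKS with the standard start do not leave $\mathcal E$, and no run in $\mathcal E$ with that start that minimizes $G_{\rm red}$ converges.*

If a breakdown occurs, the replacement vector is here taken in $\mathcal E$.

*Proof.* Let $n=N/2$, and take $(A,d)$ for which the conclusion of Theorem 4.2 holds. For $t=1,\dots,n$, let column $t$ of $E\in\mathbb R^{N^2\times n}$ be the image that equals $(-1)^i$ at the pixels $(i,i')$ with $i+i'\equiv2t\pmod N$, and zero elsewhere. Then $E^TE=NI$. Put $\mathcal E=\operatorname{range}(E)$.

Write $\tilde L$ for the weighted operator of the gradient and $L$ for that of the identity. We claim that

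$$\tilde L(Ex)\,E=4E\,L(x).\tag{4.7}$$

Indeed, let $X=Ex$ and $Y=Ey$. The entry of $\tilde L(X)Y$ at a pixel $p$ is the sum of $(Y_p-Y_q)/\phi(X_p-X_q)$ over the four neighbors $q$. If $i+i'$ is even, both images vanish at the neighbors, and the sum is $4Y_p/\phi(X_p)$. If $i+i'$ is odd, both vanish at $p$. The neighbors then form two pairs, each lying on one diagonal with opposite signs, and the sum is zero. This proves (4.7).

Set

$$\tilde A=2\big(I+N^{-1}E(A-I)E^T\big),\qquad\tilde d=2Ed.$$

Then $\tilde A$ is invertible, $\tilde AE=2EA$, and $\tilde A^TE=2EA^T$. With (4.7), this shows that all Krylov vectors and gradients stay in $\mathcal E$, and that the gradient at $Ex$ is $4E\nabla\mathcal J_\lambda(x)$.

The projected problem for the basis $EV$ has the same matrix $B$ as that for $V$, and its vector $c$ is multiplied by $2\sqrt N$. The minimizer of $G_{\rm red}$ is unchanged. Every run in $\mathcal E$ is therefore the image under $E$ of a run in Theorem 4.2. ∎

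## 5. Other parameter choice rules

Fix $\theta_1,\theta_2,b_1,b_2>0$ and $b_0\ge0$. For $j\ge2$, consider the projected problems

$$\mathcal P_j=\big(\operatorname{diag}(\theta_1,\theta_2I_{j-1}),\ (b_1,b_2,0,\dots,0)^T,\ b_0\big).$$

They differ only in the number of directions that carry no data. For each parameter, their solutions agree up to trailing zeros.

**Theorem 5.1.** *Let $s\ge2$ and $\theta_1\ne\theta_2$. Let $\Lambda$ be a rule that depends only on the projected problem. Suppose that it is continuous, with values in $(0,\infty)$, on neighborhoods of $\mathcal P_2,\dots,\mathcal P_{\bar k}$, and that*

$$\Lambda(\mathcal P_{\bar k-1})\ne\Lambda(\mathcal P_{\bar k}).$$

*Then for every $\epsilon>0$ there are a matrix $\Psi$, formed by stacking multiples of the identity, and a nonempty open set of pairs $(A,d)$ on which no run with the standard start and $\ell=\bar k$ converges.*

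*Proof.* Stacking $M$ copies of $I/M$ gives the same functional and the same $L(x)$ as $\Psi=I$ with smoothing parameter $M\epsilon$. So it suffices to treat $\Psi=I$ for all large $\epsilon$.

Take $a_i=(\epsilon\theta_i)^{-1/2}$ and write $\hat u=a_1u/b_1$. Then $\mathcal M_j(u)$ is $\mathcal P_j$ with $\theta_1$ replaced by

$$\theta(\hat u)=\theta_1\big(1+\theta_1b_1^2\hat u^2/\epsilon\big)^{-1/2}.$$

This tends to $\theta_1$ as $\epsilon\to\infty$, uniformly for $\hat u\in[0,1]$. A model step maps $\hat u$ to $1/(1+\lambda\theta(\hat u))\in[0,1]$, and

$$\frac{\gamma(u,\lambda)}{a_1b_1}=1+\Big(\frac{\theta_1}{\theta_2}-1\Big)\hat u+\lambda\hat u\big(\theta_1-\theta(\hat u)\big).\tag{5.1}$$

Put $\lambda_j^*=\Lambda(\mathcal P_j)$ and $u_j^*=1/(1+\lambda_j^*\theta_1)$. For large $\epsilon$, the rule is regular at $\mathcal M_j(u)$ for all $\hat u\in[0,1]$ and $2\le j\le\bar k$. The scaled result of a model step of dimension $j$ tends to $(u_j^*,\lambda_j^*)$, uniformly in $\hat u$.

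Choose disjoint closed intervals $U,U'\subset(0,1)$ whose interiors contain $u^*_{\bar k}$ and $u^*_{\bar k-1}$, respectively. Let

$$\Omega=\{(u,\lambda):\ \hat u\in\operatorname{int}U,\ \ 0<\lambda<2\lambda^*_{\bar k},\ \ h(u,\lambda)\ne0\}.$$

For large $\epsilon$, conditions (T1) and (T2) hold, and every model cycle with $\hat u_0\in[0,1]$ has $\hat u_{S-1}\in U'$, $\hat u_S\in\operatorname{int}U$, and $0<\mu_S<2\lambda_{\bar k}^*$.

The last term of (5.1) tends to zero uniformly for bounded $\lambda$. Since $U$ and $U'$ are a positive distance apart, $\gamma(z_{S-1})\ne\gamma(z_0)$ for all $z_0\in\Omega$ once $\epsilon$ is large. This is (T3).

By (3.1), $h(z_S)\ne0$, so $z_S\in\Omega$. The final states for $\hat u_0\in[0,1]$ form a compact set, which gives (T4). The initial step has dimension $\bar k$ and leads from $u=0$ to a positive coordinate, so its state lies in $\Omega$ for the same reasons.

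Proposition 3.4 now provides a $\delta>0$. For large $n$ and $m=n+1$, the set of $\delta$-problems has nonempty interior. ∎

**Corollary 5.2.** *For all $s\ge2$, the conclusion of Theorem 5.1 holds for weighted GCV with any fixed weight $\varpi\in(0,1]$. It also holds for UPRE with any prescribed variance $\sigma^2>0$, that is, for the rule that minimizes $\sum g_i^2c_i^2+2\sigma^2\sum f_i$.*

*Proof.* First take $\theta_1=\theta_2$, so that all $g_i$ have a common value $g$. Put $b^2=b_1^2+b_2^2$ and take $b_0=1$. For large $b$, differentiation shows that the two criteria have unique nondegenerate minimizers in $(0,1)$ for all $2\le j\le\bar k$, namely

$$g=\frac{\varpi j}{(1+(1-\varpi)j)\,b^2}\qquad\text{and}\qquad g=\frac{j\sigma^2}{b^2}.$$

Both increase strictly with $j$. By compactness of $[0,\infty]$ and the implicit function theorem, the minimizers remain unique, positive, finite, and continuous near these triples. The hypotheses of Theorem 5.1 therefore hold when $\theta_1$ is close to $\theta_2$ but different from it. ∎

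**Remark 2.** The discrepancy principle with a fixed residual target and the L-curve criterion return the same value on all $\mathcal P_j$. Theorem 5.1 places no restriction on them.

## 6. General operators

We now consider $G_\nu$ with arbitrary $A$ and $\Psi$ and an arbitrary start. Since $\mu\,dg_i/d\mu=f_ig_i$, a minimizer $\mu\in(0,\infty)$ of $G_\nu$ satisfies

$$\Big(\nu_j+\sum g_i\Big)\sum f_ig_i^2c_i^2=\|d-Ax_\mu\|^2\sum f_ig_i.\tag{6.1}$$

Substituting $g_i=\mu\theta_if_i$ and dividing by $\mu$ gives

$$\mu\Big(\nu_j+\sum g_i\Big)\sum\theta_i^2f_i^3c_i^2=\|d-Ax_\mu\|^2\sum\theta_if_i^2.\tag{6.2}$$

If $d\notin\operatorname{range}(A)$ and $B\ne0$, then $\mu=0$ is not a minimizer, because $G_\nu'(0)=-2\rho^2\operatorname{tr}(B)/\nu_j^3<0$.

### 6.1. Full memory versus limited memory

In this subsection, $m>n$, and $\nu_j$ is positive and nonincreasing for $j\le n$. This includes $\nu_j=1$ and $\nu_j=m-j$. Fix a true solution $x_\circ$ with $\Psi x_\circ\ne0$.

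**Lemma 6.1.** *Let $d\notin\operatorname{range}(A)$ be sufficiently close to $Ax_\circ$. If the rule minimizes $G_\nu$ and $\mathcal V_k=\mathbb R^n$ for all large $k$, then the iterates converge. Their limit tends to $x_\circ$ as $d\to Ax_\circ$.*

*Proof.* Every computed iterate satisfies $\|Ax\|\le\|d\|$. It therefore lies in the compact convex set $X=\{x:\|Ax\|\le\|Ax_\circ\|+1\}$.

Consider a full space step from $x\in X$, with $V=I$. For $d=Ax_\circ$, we have $Bc=R_A^{-T}L(x)x_\circ\ne0$. Hence $\|Bc\|$ is bounded away from zero for $x\in X$ and $d$ near $Ax_\circ$. The selected parameter $\mu$ satisfies $G_\nu(\mu)\le G_\nu(0)$, so

$$\Big(\frac{\mu}{1+\mu\|B\|}\Big)^2\|Bc\|^2\le\sum g_i^2c_i^2\le\rho^2\,\frac{(\nu_n+n)^2}{\nu_n^2}.$$

Thus $\mu\to0$ as $d\to Ax_\circ$, uniformly on $X$. It is positive, so it solves (6.2).

Both sides of (6.2) are smooth in $(\mu,x,d)$, since they can be written in terms of $B$ and $(I+\mu B)^{-1}$. At $\mu=0$ and $d=Ax_\circ$, their difference vanishes and has $\mu$-derivative $\nu_n\|Bc\|^2>0$. By the implicit function theorem and compactness, the small solution is a unique smooth function $\mu(x,d)$, with $\mu(x,Ax_\circ)=0$.

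The iteration map

$$x\mapsto\big(A^TA+\mu(x,d)L(x)\big)^{-1}A^Td$$

is therefore smooth in $(x,d)$, and it equals $x_\circ$ identically when $d=Ax_\circ$. For nearby $d$, it is a contraction of $X$ with values near $x_\circ$. ∎

Let $\vartheta_1\le\dots\le\vartheta_n$ be the eigenvalues of the pencil $(L(x_\circ),A^TA)$. Define

$$q=A(A^TA)^{-1}L(x_\circ)x_\circ,\qquad\kappa=\cos^2\angle(q,Ax_\circ).$$

We have $\kappa>0$, because $\langle q,Ax_\circ\rangle=x_\circ^TL(x_\circ)x_\circ>0$.

**Theorem 6.2.** *In the setting of this subsection, suppose that*

$$\kappa\Big(1+\frac{\vartheta_1+\dots+\vartheta_{s-1}}{k_{\min}\vartheta_n}\Big)>1.\tag{6.3}$$

*Then there is a $t>0$ such that, for every $d\notin\operatorname{range}(A)$ with $\|d-Ax_\circ\|<t$, no run that minimizes $G_\nu$ converges to a point within distance $t$ of $x_\circ$.*

*For every $A$ of full column rank with $m>n$, every $\Psi\ne0$, and every $\epsilon>0$, condition (6.3) holds on a nonempty open set of vectors $x_\circ$ whenever $s\ge\dim\mathcal N(\Psi)+2$.*

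For a discrete gradient on a connected grid, the last requirement is $s\ge3$.

*Proof.* Suppose that the first assertion fails. Then there are data $d_N\to Ax_\circ$ outside $\operatorname{range}(A)$ and convergent runs with limits $x_N^*\to x_\circ$. By Lemma 2.2, for large $N$ the parameters of run $N$ converge to some $\lambda_N^*$, and $\lambda_N^*\to0$. In each such run, the ratio

$$y_k=\lambda_k/\|d_N-Ax^{(k+1)}\|^2$$

converges to a finite limit, since its denominator is bounded away from zero.

In run $N$, choose a cycle so late that its iterates, parameters, and ratios $y_k$ are within $1/N$ of their limits. Consider its steps of dimensions $k_{\min}$ and $\bar k$. Along a subsequence, their search spaces converge to spaces $\mathcal V\subset\mathcal V'$ of those dimensions, and $x_\circ\in\mathcal V$.

For large $N$, both steps have $B\ne0$ and a finite parameter, so (6.2) holds. Their parameters tend to zero, so $f_i\to1$ and $g_i\to0$. For a space $\mathcal W$ of dimension $j$ containing $x_\circ$, put

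$$Y(\mathcal W)=\frac{\operatorname{tr}B}{\nu_j\|Bc\|^2},$$

where $B$ and $c$ are formed on $\mathcal W$ from $L(x_\circ)$ and the data $Ax_\circ$. Since $x_\circ\in\mathcal W$, we have $Bc=R_A^{-T}V^TL(x_\circ)x_\circ=Q_A^Tq$. The range of $Q_A$ contains $Ax_\circ$, and hence

$$0<\kappa\|q\|^2\le\|Bc\|^2\le\|q\|^2.\tag{6.4}$$

By (6.2), the two ratios $y_k$ tend to $Y(\mathcal V)$ and $Y(\mathcal V')$. They differ by at most $2/N$, so $Y(\mathcal V)=Y(\mathcal V')$.

On the other hand, $\operatorname{tr}B$ is the sum of $p^TL(x_\circ)p$ over an $A^TA$-orthonormal basis of the space. For $\mathcal V$, this sum is positive and at most $k_{\min}\vartheta_n$. Extending the basis to $\mathcal V'$ adds $s-1$ vectors. By Fan's minimum principle [5], these contribute at least $\vartheta_1+\dots+\vartheta_{s-1}$. By (6.4) and the monotonicity of $\nu_j$, the quotient $Y(\mathcal V')/Y(\mathcal V)$ is therefore at least the left side of (6.3). This is a contradiction.

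For the second assertion, let $x_\circ$ maximize $\sum_i\phi((\Psi x)_i)$ on the ellipsoid $\|Ax\|=1$. Then $\Psi x_\circ\ne0$, and the Lagrange condition makes $L(x_\circ)x_\circ$ a multiple of $A^TAx_\circ$. Hence $\kappa=1$. Exactly $\dim\mathcal N(\Psi)$ of the $\vartheta_i$ vanish, so $\vartheta_{s-1}>0$. Thus (6.3) holds at $x_\circ$, and by continuity it holds nearby. ∎

The vectors with $\kappa=1$ are smoothed analogues of the nonlinear singular vectors of Benning and Burger [1].

**Remark 3.** Longer cycles make (6.3) easier to satisfy. Suppose that $\Psi$ has full column rank. From $\|q\|^2\le\vartheta_n\,x_\circ^TL(x_\circ)x_\circ$ and $x_\circ^TL(x_\circ)x_\circ\ge\vartheta_1\|Ax_\circ\|^2$, we get $\kappa\ge\vartheta_1/\vartheta_n$. So the theorem applies to every $x_\circ\ne0$ for which $s-1\ge k_{\min}(\vartheta_n/\vartheta_1)^2$.

### 6.2. A lower bound on memory

The preceding results exploit the variation of the dimension. For $\nu_j=m-j$, there is also an obstruction that is independent of the schedule.

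**Theorem 6.3.** *Consider steps (2.1) that satisfy (R1), use spaces of arbitrary dimensions at most $\bar k<m$, and minimize $G_\nu$ with $\nu_j=m-j$. Every computed iterate $x$ satisfies*

$$\langle d-Ax,Ax\rangle^2\le\frac{\bar k}{4(m-\bar k)}\,\|d-Ax\|^2\,\|d\|^2.\tag{6.5}$$

*In particular, let $A=I$, let $\Psi$ be the discrete gradient of a two-dimensional image with $n$ pixels, and let $\|d\|^2\le n$. If the iterates converge to $x^*\ne d$, then*

$$\bar k\ge\frac{T^2}{4+T^2}\,n,\qquad T=\max\Big\{0,\ \frac{\|\Psi x^*\|_1}{n}-2\epsilon\Big\}.$$

*Proof.* If the parameter is $0$ or $\infty$, the left side of (6.5) vanishes by (2.2). Otherwise, (2.2), the Cauchy–Schwarz inequality, and (6.1) give

$$\langle d-Ax,Ax\rangle^2\le\Big(\sum f_ig_i^2c_i^2\Big)\Big(\sum f_ic_i^2\Big)\le\|d-Ax\|^2\,\frac{\sum f_ig_i}{m-j}\,\|d\|^2.$$

Since $f_ig_i\le1/4$, this proves (6.5).

For the second assertion, we may assume that $T>0$. By Lemma 2.2, $d-x^*=\lambda^*L(x^*)x^*$, and $\lambda^*>0$ because $x^*\ne d$. Each entry of $L(x^*)x^*=\Psi^T\phi'(\Psi x^*)$ has modulus at most $4$. Also, $t^2/\phi(t)\ge|t|-\epsilon$ and $\Psi$ has at most $2n$ rows, so $x^{*T}L(x^*)x^*\ge nT$. Passing to the limit in (6.5) and dividing by $(\lambda^*)^2$ gives

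$$n^2T^2\le\frac{\bar k}{4(n-\bar k)}\cdot16n\cdot n,$$

which rearranges to the stated bound. ∎

## 7. Conclusions and future work

The convergence theorem for LM-MM-GKS does not extend to stepwise parameter selection by the standard forms of projected GCV or by UPRE. No improvement of the compression rule can change this, and the counterexamples exist for all memory limits with at least two steps per cycle. For the two full residual forms of GCV in Section 6, Lemma 6.1 and Theorem 6.2 show that the failure is caused by limited memory, since the full space iteration converges on the same problems. A convergence theory for dynamic parameters must therefore use a different rule or a different schedule for applying it.

Several questions remain open. Our examples for $G_{\rm red}$ have two clusters of singular values, and their new basis vectors come from small components of the gradient. Their total variation version relies on an exactly invariant subspace. We do not know whether an analogue of Theorem 6.2 holds for $G_{\rm red}$. We also have not settled convergence when $G_{\rm red}$ is evaluated at a single dimension, either because $s=1$ or because the parameter is updated only once per cycle.
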